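\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PT}{\textsc{PT}}
\newcommand{\PTdeg}{\textsc{PT}${}_{\le}$}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\poly}{|\mathcal{I}|^{\OO(1)}}

\title{Exact Polytree Learning by the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polytree is a Bayesian network whose underlying undirected graph is a forest. Finding a highest-scoring polytree on $n$ variables is NP-hard. Harviainen, Sommer, and Sorge showed that, under a constant in-degree bound, it can be done in time $(2+\epsilon)^n$ times a polynomial in the input size, for every $\epsilon>0$. We give a simpler proof. In place of their analysis of a depth-first search, we use the fact that among more than $\sqrt n$ components of a forest on $n$ nodes, one has fewer than $\sqrt n$ nodes and can be guessed outright. The argument never uses the in-degree bound, so it also answers their question of whether the general problem can be solved faster than in time $3^n$.
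\end{abstract}

\section{Introduction}

A Bayesian network describes the dependencies among $n$ variables by a directed acyclic graph. In score-based structure learning, each variable comes with scores for its candidate parent sets, and the task is to choose the parent sets so that the total score is as large as possible. \emph{Polytrees}, the networks that have no cycle even when directions are ignored, are of special interest because they support efficient inference \citep{Pearl88}. Learning them is nevertheless NP-hard, already for in-degree two \citep{Dasgupta99}.

\citet{GKM21} gave an algorithm with running time $3^n\poly$, where $|\mathcal{I}|$ is the input size. The main theorem of \citet[Theorem~3.3]{HSS26} lowers the base to $2+\epsilon$ when the in-degree is at most a constant $k$. Their proof reduces the problem to connected polytrees and grows a solution one parent set at a time, in a table indexed by pairs of node sets $T\subseteq S$. It verifies the table by induction along a depth-first search of an optimal solution. It then shows that a search visiting smaller subtrees first keeps $|S\setminus T|=\OO(k\log n)$, and concludes that the induction survives when all other entries are discarded.

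We keep the pairs $(S,T)$, but let an entry describe the part of the solution that is \emph{still to be chosen}. This part is a forest in which the nodes of $S\setminus T$ lie in different components. If there are at most $\sqrt n$ such nodes, we guess one more parent set. If there are more, one of their components is small, and we guess all of it. Both steps are exact identities, and a recursion that follows them meets few pairs. The proof thus needs no reduction to the connected case, no node ordering, and no argument that discarding entries is safe.

It does not need the in-degree bound either. We therefore obtain the base $2+\epsilon$ for all instances, which settles a question in the conclusion of \citet{HSS26}. Table~\ref{tbl} compares the results.

\begin{table}[t]
\centering
\caption{Exact algorithms for polytree learning with (\PTdeg) and without (\PT) a constant in-degree bound.}\label{tbl}
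\begin{tabular}{lll}
\toprule
Problem & Time & Reference\\
\midrule
\PT & $3^n\poly$ & \citet{GKM21}\\
\PTdeg & $(2+\epsilon)^n\poly$ & \citet{HSS26}\\
\PT{} and \PTdeg & $(2+\epsilon)^n\poly$ & Corollary~\ref{cor}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Each of our two steps has a predecessor. Guessing one parent set is the transition of \citet{HSS26}, read from the other end. Guessing the node set of the whole subtree at a parent is the transition of \citet{GKM21}, who try subtrees of all sizes and also index table entries by a parent set from the input. What we add is the rule for switching between the two.

Cutting a tree into small pieces is a known way to lower a base from $3$ to $2+\epsilon$. It was used for \textsc{Steiner Tree} by \citet{MRR06} and \citet{Fuchs07}, and \citet{KT19} use small subtrees to reduce a spanning tree problem to \textsc{Set Cover}. These works rely on a decomposition of the entire tree, whereas we only need one small component at a time. We use none of the cited results in our proof.

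\section{Preliminaries}

We work in the setting of \citet{HSS26}. Let $V$ be a set of $n$ nodes. A \emph{polytree} is an orientation of a forest, and its \emph{components} are those of the forest. We write $D_v$ for the set of parents of a node $v$ in a polytree $D$.

For each $v\in V$, the input lists a family $\FF_v$ of \emph{potential parent sets} $P\subseteq V\setminus\{v\}$ together with their scores $f_v(P)$. Unlisted sets have score $-\infty$. As in their work, the scores are normalized so that $\emptyset\in\FF_v$ and $f_v(\emptyset)=0$. We put $\FF=\{(v,P) : v\in V,\ P\in\FF_v\}$, so $|\FF|$ is at most the input size $|\mathcal{I}|$. A polytree $H$ on a node set $X\subseteq V$ has \emph{score} $f(H)=\sum_{v\in X}f_v(H_v)$.

\begin{quote}
\textsc{Polytree Learning} (\PT)\\
\emph{Instance:} A set $V$, the families $\FF_v$, and their scores.\\
\emph{Question:} Which polytree $D$ on $V$ maximizes $f(D)$?
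\end{quote}

The problem \PTdeg{} is the special case in which every potential parent set has at most $k$ nodes, for a constant $k$.

\section{Exact Algorithm}

We treat the general problem directly. The bound for \PTdeg{} then follows as a special case.

\begin{theorem}\label{thm}
There is a deterministic algorithm for \PT{} with running time $2^n\, n^{\OO(\sqrt n)}\,\poly$.
\end{theorem}

\begin{proof}
Let $T\subseteq S\subseteq V$, and call the nodes of $S$ \emph{roots}. An \emph{$(S,T)$-polytree} is a polytree on $V$ in which every component contains at most one root and the nodes of $T$ have no parents. Roots outside $T$ may have parents. Let $Q[S,T]$ be the maximum score of an $(S,T)$-polytree. The graph without arcs qualifies, so $Q[S,T]\ge0$. Our goal is to compute $Q[\emptyset,\emptyset]$.

\paragraph{Dynamic programming.}
If $T=V$, then $Q[S,T]=0$. Otherwise, we apply one of two rules.

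If $|S\setminus T|\le\sqrt n$, we guess a parent set:
\begin{equation}\label{eq:star}
Q[S,T]=\max_{v,P}\ \bigl(f_v(P)+Q[S\cup X,\ T\cup\{v\}]\bigr),
\end{equation}
where $v\notin T$, $P\in\FF_v$, and $X=P\cup\{v\}$ contains at most one root.

If $|S\setminus T|>\sqrt n$, we guess a small component:
\begin{equation}\label{eq:small}
Q[S,T]=\max_{X,H}\ \bigl(f(H)+Q[S\cup X,\ T\cup X]\bigr),
\end{equation}
where $H$ is a polytree on a set $X\subseteq V\setminus T$ that has at most $\sqrt n$ nodes and contains exactly one root.

We evaluate $Q[\emptyset,\emptyset]$ recursively and store each computed entry. Both rules enlarge $T$, so the recursion terminates.

\paragraph{Correctness.}
We first prove ``$\ge$'' for both rules at once. In \eqref{eq:star}, let $H$ be the star on $X$ with arcs from $P$ to $v$. Every term of either rule then has the form $f(H)+Q[S\cup X,T']$, where $|X\cap S|\le1$ and only nodes of $T'\setminus T$ have parents in $H$. Add the arcs of $H$ to an optimal $(S\cup X,T')$-polytree $D'$. The nodes of $X$ lie in different components of $D'$, so the result is a polytree. These components contain no node of $S\setminus X$, so together they contain at most one node of $S$. The other components do not change. Finally, no node has parents in both $H$ and $D'$, and the nodes of $T$ have parents in neither. We have thus built an $(S,T)$-polytree of score $f(H)+f(D')$.

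For ``$\le$'', let $D$ be an optimal $(S,T)$-polytree. Its score is finite, so it uses only potential parent sets.

For \eqref{eq:star}, choose $v\notin T$ such that $X=D_v\cup\{v\}$ contains a root, if possible. If this is impossible, then every root lies in $T$ and has no children, so it is isolated, and we choose any $v\notin T$. In both cases $|X\cap S|\le1$, and the component of $v$ has no root outside $X$. Deleting the arcs into $v$ splits this component into parts with one node of $X$ each. What remains is an $(S\cup X,T\cup\{v\})$-polytree of score $f(D)-f_v(D_v)$.

For \eqref{eq:small}, the more than $\sqrt n$ nodes of $S\setminus T$ lie in different components of $D$. One of these components, say $H$, therefore has a node set $X$ of size less than $\sqrt n$. Its only root is outside $T$, and $T\subseteq S$, so $X\cap T=\emptyset$. Deleting the arcs of $H$ leaves an $(S\cup X,T\cup X)$-polytree of score $f(D)-f(H)$.

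This proves both rules. An optimal polytree is obtained by uniting the graphs $H$ along a sequence of maximizing choices.

\paragraph{Running time.}
Every pair $(S,T)$ met by the recursion satisfies
\[
S=T\cup B\cup P
\]
for some set $B$ of at most $\sqrt n$ nodes and some potential parent set $P$. Indeed, at the start we take $B=P=\emptyset$. After rule~\eqref{eq:star}, we take the previous $S\setminus T$ as $B$ and the guessed parent set as $P$. Rule~\eqref{eq:small} adds the same nodes to $S$ and $T$, so $B$ and $P$ can stay as they are. Hence we meet at most $2^n(n+1)^{\sqrt n}|\FF|$ pairs.

Rule~\eqref{eq:star} has at most $|\FF|$ terms. The terms of rule~\eqref{eq:small} can be listed in time $n^{\OO(\sqrt n)}$, because $H$ consists of at most $\sqrt n$ nodes and at most $\sqrt n$ arcs. Each term is evaluated from the stored entries in polynomial time, which gives the claimed bound.
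\end{proof}

The main theorem of \citet{HSS26} is now immediate.

\begin{corollary}\label{cor}
For every $\epsilon>0$, both \PT{} and \PTdeg{} have algorithms with running time $(2+\epsilon)^n\poly$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm} and note that $n^{\OO(\sqrt n)}=2^{o(n)}=\OO\bigl((1+\epsilon/2)^n\bigr)$.
\end{proof}

Neither the algorithm nor the exponent of $|\mathcal{I}|$ depends on $\epsilon$ or $k$. A large parent set can make $S\setminus T$ large, but this costs only a factor $|\FF|$ in the number of pairs, since no further parent set is guessed by rule~\eqref{eq:star} until $S\setminus T$ is small again.

\section{Conclusion}

We derived the bound $(2+\epsilon)^n\poly$ for polytree learning from two recurrences and the pigeonhole principle, for arbitrary scores and arbitrary in-degrees.

The subexponential factor absorbed by $\epsilon$ is $n^{\OO(\sqrt n)}$ in our proof. For constant $k$, the factor $n^{\OO(k\log n)}$ in the proof of \citet{HSS26} is smaller. We do not know whether such a factor can be avoided altogether, that is, whether time $2^n\poly$ suffices.

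It is also natural to ask whether the base can drop below $2$. \citet{HSS26} rule this out under the Set Cover Conjecture, but recent preprints of \citet{CMZ26} and \citet{KKN26} report refutations of that conjecture. We therefore make no claim that the base $2$ is optimal.

\end{document}
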